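# Tight Limits on Down-neighborhood Optimality under Continual Observation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dong, Luo, and Yi showed that count and sum can be released continually under user-level differential privacy (DP) with down-neighborhood optimal error. For distinct count, maximum, and maximum frequency, they ruled out any finite optimality ratio when the neighborhood radius $\rho$ is below about $\sqrt T$, where $T$ is the stream length. We determine what lies beyond this barrier. We consider pure DP with constant $\varepsilon<\ln 2$, insertion-only streams of known length, and domain size between $T$ and $\mathrm{poly}(T)$. For $\rho$ between $O(\sqrt T\log T)$ and $T$, the best ratio is $\tilde\Theta(\sqrt{T/\rho})$ for distinct count, $\tilde\Theta(1+\min\{k/\rho,\sqrt{T/\rho}\})$ for the value of the $k$-th largest item ($k\le T/2$), and $\tilde\Theta(T^{1/3})$ for maximum frequency. In particular, a polylogarithmic ratio for distinct count requires a nearly linear radius. We also show that the positive result for count extends to no smaller frequency moment: for fixed $0<p<1$ and $1\le\rho\le T^{1/(3-2p)}$, the best ratio for the $p$-th moment is $\tilde\Theta(T^{(1-p)/(3-2p)})$. The matching mechanisms are not claimed to be computationally efficient.**

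***Index Terms*—Differential privacy, Continual observation, Instance optimality, Lower bounds**

## I. Introduction

One user can change a statistic by almost any amount. Worst-case error therefore says little about a user-level DP mechanism, and it is more informative to compare the error on each data set with a benchmark for that data set. *Down-neighborhood optimality* [7, 14] uses the following benchmark: $\mathcal L(D,\rho)$ is the error of the best private mechanism designed only for $D$ and for the data sets obtained by deleting records of at most $\rho$ users. In the static setting, every monotone function with values in a polynomial-size integer range can be released with error $c\cdot\mathcal L(D,\rho)$, where both the *radius* $\rho$ and the *ratio* $c$ are polylogarithmic [14].

Dong, Luo, and Yi [8] brought this benchmark to continual observation. Records arrive one per step, and $D_t$ is the data set at time $t$. We seek a mechanism for a function $F$ with three properties:

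- Online: its answer at time $t$ depends only on the first $t$ steps.
- Privacy: the sequence of all answers is $\varepsilon$-DP at the user level.
- $(\rho,c)$-optimality: on every stream and at every time $t$, its error is at most $c\cdot\mathcal L(D_t,\rho)$ with probability at least $2/3$.

Let $c^*(F,\rho)$ be the infimum of the ratios $c\ge1$ attainable on streams of length $T$, or $\infty$ if there is none. A larger radius gives a more lenient benchmark. The question is how large it must be before the ratio becomes small.

### A. Previous work on down-neighborhood optimality

For count and sum, [8] achieves radius 1 and a polylogarithmic ratio. For distinct count, maximum, and maximum frequency, it shows that $c^*=\infty$ for $\rho$ up to a small constant times $\sqrt T$. That argument applies to *stable* functions, and uses inputs on which the benchmark is exactly zero.

This leaves two possibilities for improvement. A radius slightly above $\sqrt T$ might already allow a polylogarithmic ratio. Functions that grow with every record, such as the frequency moments between distinct count and count, might be as easy as count, since their benchmark is positive on all nonempty data.

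### B. Previous work on continual observation

For event-level counting, the tree mechanism [3, 9] has recently been proved optimal [2, 17]. Frequency moments have been studied at the event level with a multiplicative error [13], and user-level distinct count has been studied in the static setting [14, 21].

The closest lower bounds are those of Jain et al. [19]. They embed many marginal queries in one stream and obtain polynomial error for the largest coordinate of a sum of binary vectors. Our lower bounds follow this strategy, and the one for maximum frequency is essentially theirs. For distinct count, such embeddings have been used on streams with deletions, which erase each query before the next is asked [12, 18]. See [1] for recent mechanisms in that model.

### C. Our results

Throughout, $\varepsilon\in(0,\ln2)$ is a constant, streams are insertion-only, $T$ is known and sufficiently large, and the domain size $R$ satisfies $T\le R\le T^{O(1)}$. The notations $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $T$. Constants may depend on $\varepsilon$ and $p$. For a threshold $\rho_0=O(\sqrt T\log T)$, we prove the following.

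| Function | Radius | $c^*(F,\rho)$ | Theorems |
|---|---|---|---|
| Distinct count | $3\rho_0\le\rho\le T$ | $\tilde\Theta(\sqrt{T/\rho})$ | III.3, V.3 |
| $p$-th moment, $0<p<1$ | $1\le\rho\le T^{1/(3-2p)}$ | $\tilde\Theta(T^{(1-p)/(3-2p)})$ | IV.1, V.3 |
| $k$-selection, $k\le T/2$ | $3\rho_0\le\rho\le T$ | $\tilde\Theta(1+\min\{k/\rho,\sqrt{T/\rho}\})$ | IV.3, V.4 |
| Maximum frequency | $3\rho_0\le\rho\le T$ | $\tilde\Theta(T^{1/3})$ | IV.4, V.5 |

The three stable functions of [8] thus separate just past the $\sqrt T$ barrier. The ratio of the maximum ($k=1$) drops to a constant. That of distinct count drops to about $T^{1/4}$, and becomes polylogarithmic only at radius $T/\mathrm{polylog}\,T$. That of maximum frequency stays at about $T^{1/3}$.

Stability is not needed for hardness, either. Every fixed moment below the first has a polynomial ratio at small radii. More generally, we characterize the concave frequency statistics that admit a polylogarithmic radius and ratio (Theorem VI.1).

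The lower bounds for distinct count and the moments replace deletion by *dilution*. After a query, other users insert many copies of the items involved. The benchmark then forgets the original contributors, although their privacy has already been spent. The matching upper bounds show that dilution is the only obstacle. They use a soft form of truncation whose entire trajectory is stable under the removal of a user.

## II. Preliminaries

### A. Notation

Each step of a stream holds a dummy $\perp$ or a *record* $(x,u)$, where $x\in[R]$ is an item and $u$ is a user. The data set $D_t$ is the multiset of records in the first $t$ steps. As in [8], two streams are neighbors if one is obtained from the other by replacing *any subset* of one user's records by $\perp$. Neighboring data sets are defined likewise, and $d(\cdot,\cdot)$ is the resulting distance.

Let $f_{u,x}$ be the number of copies of $x$ owned by $u$, and let $f_x=\sum_u f_{u,x}$. We study

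$$F_0=|\{x:f_x>0\}|,\qquad F_p=\sum_x f_x^{\,p},\qquad F_{\text{max-}f}=\max_x f_x,$$

and $F_{k\text{-sel}}$, the $k$-th largest item counted with multiplicity (0 if there are fewer than $k$ records). All are *monotone*: adding a record never decreases them. Error always means the absolute difference of values, also for $k$-selection.

### B. Down-neighborhood optimality

For an integer $\rho\ge 0$, let $N_\rho(D)$ consist of the data sets obtained from $D$ by deleting records of at most $\rho$ users. Following [8, 14],

$$\mathcal L(D,\rho)=\inf_{\mathcal M}\ \max_{A\in N_\rho(D)}\ \inf\big\{\xi:\Pr[|\mathcal M(A)-F(A)|\le\xi]\ge\tfrac23\big\},$$

where $\mathcal M$ ranges over static $\varepsilon$-DP mechanisms. The *downward sensitivity* of a monotone $F$, and its version at distance $\rho$, are

$$\mathrm{DS}(D)=\max_{A\in N_1(D)}\big(F(D)-F(A)\big),\qquad \mathrm{DS}^{(\rho)}(D)=\max_{A\in N_\rho(D)}\mathrm{DS}(A).$$

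Write $F^{[r]}(D)=\min_{A\in N_r(D)}F(A)$. Removing users one at a time gives

$$F^{[r]}(D)\ge F(D)-r\cdot\mathrm{DS}^{(\rho-1)}(D)\qquad\text{for }r\le\rho.\tag{1}$$

The bound $\mathcal L\le\rho\cdot\mathrm{DS}^{(\rho-1)}$ used in [8] loses too much at large radii. We replace it using the standard technique of Lipschitz extension (see, e.g., [20]). The first inequality below is from [14].

**Lemma II.1.** *For monotone $F$ and $\rho\ge1$,*
$$\tfrac12\,\mathrm{DS}^{(\rho-1)}(D)\le\mathcal L(D,\rho)\le\tfrac2\varepsilon\,\mathrm{DS}^{(2\rho)}(D).$$

The proof is in Appendix A-A.

### C. Two standard mechanisms

**Lemma II.2** (Tree mechanism [3, 9], applied to increments as in [15])**.** *Let $G_0=0$, and let $G_t$ be a real function of the first $t$ steps. Suppose that the vector $(G_t-G_{t-1})_{t\le T}$ has $\ell_1$-sensitivity at most $\Delta$. An online $\varepsilon'$-DP mechanism releases values $\tilde G_t$ such that, with probability at least $1-T^{-2}$, for all $t$,*
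$$G_t-O(\Delta\log^3T/\varepsilon')\le\tilde G_t\le G_t.$$

This one-sided form is obtained by subtracting the usual error bound from every answer.

**Lemma II.3** (Sparse vector technique, SVT [10, 11])**.** *There is an $\varepsilon'$-DP mechanism that answers yes or no to $T^{O(1)}$ adaptively chosen queries of sensitivity 1, and halts after its $m$-th yes. With probability at least $1-T^{-2}$, every query answered yes has positive value, and every query answered no has value at most an integer* slack *$r=O(m\log T/\varepsilon')$.*

Most of our SVT queries are of the kind used by the shifted inverse mechanism [14]. Let $P$ be a property that fails on the empty data set and is preserved when records are added. Let $\mathrm{dep}(D,P)$ be the least number of users whose removal makes $P$ fail. This query has sensitivity 1, and it is positive exactly when $P$ holds.

All our estimates are underestimates with high probability. As in R2T [7], we can therefore run $O(\log T)$ of them, divide the privacy budget, and output the largest. We condition throughout on the success of all calls to Lemmas II.2 and II.3, which has probability $1-o(1)$. By Lemma II.1, an error of $c\cdot\mathrm{DS}^{(\rho-1)}(D_t)$ gives ratio $2c$.

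## III. Continual Distinct Counting

### A. Warm-up: periodic recomputation

A finite ratio requires an exact answer whenever the benchmark is zero. For this, it suffices to combine periodic recomputation, as in [19], with the queries above.

**Lemma III.1.** *There is an integer $\rho_0$ with $\sqrt T\le\rho_0=O(\sqrt T\log T)$ such that the following holds. For every monotone $F$ with values in $\{0,\dots,R\}$ and $F(\emptyset)=0$, an $(\varepsilon/2)$-DP mechanism outputs a value in $[F^{[\rho_0]}(D_t),F(D_t)]$ at all times $t$, with probability at least $1-T^{-2}$.*

*Proof.* Let $L=\lceil\sqrt T\rceil$, and run SVT with $m=L+1$ and slack $r$. The output $y$ is initially 0. At each positive multiple $t_0$ of $L$, ask $\mathrm{dep}(D_{t_0},F\ge y')$ for $y'=R,R-1,\dots,1$. Stop at the first yes and set $y=y'$. If there is none, set $y=0$.

There are at most $L$ scans, so SVT never halts. After a scan, $F^{[r]}(D_{t_0})\le y\le F(D_{t_0})$, and this also holds for $t_0=0$. Fewer than $L$ users contribute between $t_0$ and any $t<t_0+L$. Hence $F^{[r+L]}(D_t)\le y\le F(D_t)$. Take $\rho_0=r+L$. □

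By (1), this estimate is exact if $\rho\ge\rho_0$ and $\mathrm{DS}^{(\rho-1)}(D_t)=0$. We include it among the underestimates for each of the three integer-valued functions.

### B. Soft truncation

The truncation of [8] charges a user for every record. For distinct count, we would like to charge only for items that are new. The difficulty is that the charges then depend on other users. Removing one user makes a second pay for an item, so the second reaches the cap sooner, which makes a third pay, and so on.

We damp this chain reaction by accepting records fractionally. Fix parameters $B\ge1/T$, $\nu\ge1$, and $0<q<1$, and define

$$\psi(z)=(\nu+z)^{-q},\qquad
\phi(\ell)=\begin{cases}1,&\ell\le B,\\ 2B/\ell-B^2/\ell^2,&\ell> B.\end{cases}$$

Each item has an *accepted mass* $z_x$ and each user has a *load* $\ell_u$, all initially zero. We regard the record of step $i$ as *active* during the real interval $(i-1,i]$. While $(x,u)$ is active, only $z_x$ and $\ell_u$ change, according to

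$$\dot z_x=\phi(\ell_u),\qquad \dot\ell_u=\psi(z_x).\tag{2}$$

Thus a heavily loaded user contributes slowly, and a frequent item is cheap. For a function $h$, let $G_t=\sum_x h(z_x(t))$.

**Lemma III.2.** *Let $h$ be twice continuously differentiable on $[0,\infty)$, with $h(0)=0$, $|h'|\le K\psi$, and $|h''|\le K|\psi'|$. Then the vector $(G_t-G_{t-1})_{t\le T}$ has user-level $\ell_1$-sensitivity*
$$O\big(KB\log^3T/(1-q)\big).$$

The proof, in Appendix A-B, shows that each round of the chain reaction is non-expanding in a weighted $L^1$ norm and contracts by a factor $q$ in the supremum norm. Only $O(\log T/(1-q))$ rounds therefore matter. The contraction is inspired by the fixed-point iteration for Lewis weights [4].

To analyze accuracy at time $t$, define the *charge* of a set of active moments in $(0,t]$ as the integral of $\phi(\ell_u)\psi(z_x)$ over that set. Let $S=\{u:\ell_u(t)>B\}$ be the set of *overloaded* users. Three facts follow directly from (2), with frequencies taken in $D_t$.

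- **(A)** Records of users outside $S$ are accepted in full, so $f_x-\sum_{u\in S}f_{u,x}\le z_x(t)\le f_x$.
- **(B)** The moments of each overloaded user have charge at least $B$.
- **(C)** The moments at which $x$ is active and $z_x\le a$ have charge at most $\int_0^a\psi$.

We will show that $S$ is small. Counting the users who exceed a cap is also used for streams with deletions [5, 12].

### C. The mechanism

**Theorem III.3.** *For $3\rho_0\le\rho\le T$, we have $c^*(F_0,\rho)=\tilde O(\sqrt{T/\rho})$.*

*Proof.* Fix a smooth non-decreasing function $\vartheta$ that is 0 on $[0,\frac12]$ and 1 on $[1,\infty)$. Take $h=\vartheta$, $\nu=1$, and $q=1-1/\ln T$. The derivatives of $h$ are supported on $[\frac12,1]$, so Lemma III.2 applies with $K=O(1)$. Also, $\int_0^T\psi\le\Psi:=3\ln T$.

Let $c=\sqrt{T/\rho}$. For each $w=1,2,4,\dots$ up to $2T$, run soft truncation with $B=3cw\Psi$. Lemmas II.2 and III.2 give a private underestimate of $G_t$ with error $\tilde O(cw)$. By (A), $G_t\le F_0(D_t)$. We output the largest of these estimates and that of Lemma III.1.

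Fix $t$. If $\mathrm{DS}^{(\rho-1)}(D_t)=0$, the output is exact. Otherwise, consider the smallest $w\ge\mathrm{DS}^{(\rho-1)}(D_t)$ in our list. Call an item *rare* if $f_x\le\rho/(w+1)$.

No user holds $w+1$ rare items. If one did, we could delete all other users' copies of these items, which is at most $\rho-1$ records. Removing that user would then decrease $F_0$ by $w+1$.

By (B) and (C), each overloaded user therefore has charge at least $B-w\Psi\ge2cw\Psi$ on items that are not rare. There are at most $T(w+1)/\rho\le2c^2w$ such items, and their total charge is at most $2c^2w\Psi$. Hence $|S|\le c\le\rho$.

By (A), every item held by a user outside $S$ contributes 1 to $G_t$. Now (1) gives $G_t\ge F_0(D_t)-cw$. The total error is $\tilde O(cw)$, and $w<2\,\mathrm{DS}^{(\rho-1)}(D_t)$. □

## IV. Other Functions

### A. Fractional moments

**Theorem IV.1.** *For fixed $0<p<1$ and every $\rho\ge1$, we have $c^*(F_p,\rho)=\tilde O(T^{(1-p)/(3-2p)})$.*

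*Proof.* Let $q=1-p$ and $c=T^{q/(1+2q)}$, so that $c^{2+1/q}=T$. For each $w=\frac1T,\frac2T,\frac4T,\dots$ up to $2T$, run soft truncation with

$$\nu=\max\{1,w^{-1/q}\},\qquad B=2cw,\qquad h(z)=z^p\,\vartheta(z/\nu).$$

The function $h$ vanishes on $[0,\nu/2]$. Elsewhere, $\nu+z\le3z$, $|h'|=O(z^{-q})$, and $|h''|=O(z^{-q-1})$. Lemma III.2 thus applies with $K$ depending only on $p$. We obtain an underestimate of $G_t\le F_p(D_t)$ that is within $\tilde O(cw)$ of $G_t$. We output the largest of these estimates and 0, which is exact if $D_t$ is empty.

For nonempty $D_t$, let
$$\sigma=\max_u\sum_{x:f_x>0}f_{u,x}f_x^{-q}\in[1/T,T].$$
By concavity, $\mathrm{DS}(D_t)\ge p\sigma$. Consider the $w$ with $\sigma\le w<2\sigma$. Each item present satisfies $f_x^{-q}\le w$, so $f_x\ge\nu$ and $h(f_x)=f_x^p$.

Call a moment *early* if its active item has $z_x<f_xc^{-1/q}$, where $f_x$ is the frequency at time $t$. Since $\psi\le\nu^{-q}\le w$, fact (C) bounds the total early charge by $wTc^{-1/q}=c^2w$. At all other moments, $\psi(z_x)\le cf_x^{-q}$, so these give any one user a charge of at most $c\sigma\le cw$. By (B), each overloaded user has early charge at least $cw$. Hence $|S|\le c$.

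Finally, for $0\le z\le f$ and $f>0$,
$$h(f)-h(z)\le K\int_z^f y^{-q}\,dy=\frac Kp(f^p-z^p)\le\frac Kp(f-z)f^{-q}.$$
Summing over items and using (A) gives $F_p(D_t)-G_t\le(K/p)|S|\sigma=O(cw)$. The total error is $\tilde O(c)\cdot\mathrm{DS}(D_t)$. □

### B. k-selection

In this subsection, $F=F_{k\text{-sel}}$. We first show that an interval near the answer must be short if it contains few records.

**Lemma IV.2.** *Let $\rho\ge3\rho_0$ and $F^{[\rho_0]}(D)\le a<b\le F(D)$. Suppose that, apart from the records of at most $\rho_0$ users, at most $M$ records have items in $(a,b)$. Then*
$$b-a\le(1+6M/\rho)\,\mathrm{DS}^{(\rho-1)}(D).$$

*Proof.* Sort these at most $M$ records, and cut $(a,b)$ at the item of every $\lfloor\rho/3\rfloor$-th one. This gives at most $1+6M/\rho$ open pieces. The records in a piece $(a',b')$ belong to at most $\rho/3+\rho_0\le2\rho/3$ users.

Delete just the records in this piece. The value of $F$ remains at least $b'$. Next, remove one by one the at most $\rho_0$ users that witness $F^{[\rho_0]}(D)$. The value ends at or below $a'$, and it never lies inside the empty piece. Some step therefore decreases it by at least $b'-a'$. That step starts from a member of $N_{\rho-1}(D)$, so $b'-a'\le\mathrm{DS}^{(\rho-1)}(D)$. □

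**Theorem IV.3.** *For $3\rho_0\le\rho\le T$ and $k\ge1$,*
$$c^*(F_{k\text{-sel}},\rho)=O\big(1+\min\{k/\rho,\ \sqrt{T/\rho}\,\log T\}\big).$$

*Proof.* Write $w=\mathrm{DS}^{(\rho-1)}(D_t)$. Outside the users that witness $F^{[\rho_0]}(D_t)$, fewer than $k$ records exceed that value. By Lemma IV.2, the estimate of Lemma III.1 already has error at most $(1+6k/\rho)w$.

For the other bound, let $c=\lceil\sqrt{T/\rho}\,\rceil$. We keep a second estimate $y$, initially 0. Let $P_{y,y'}$ be the property that $F\ge y'$ and at least $c\rho$ records have items in $[y,y')$. At each time, ask $\mathrm{dep}(D_t,P_{y,y'})$ for $y'=y+1,\dots,R$. On a yes, set $y\leftarrow y'$ and restart the scan. Move to the next time step after a scan with no yes.

We use SVT with budget $\varepsilon/2$ and $m=c+1$. Its slack $r=O(c\log T)$ is no larger than that in Lemma III.1, so $r\le\rho_0$. Different yes answers certify disjoint sets of $c\rho$ records. There are thus at most $T/(c\rho)\le c$ of them, and SVT never halts. Also, $y\le F(D_t)$ always.

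Output the larger of the two estimates, and call it $a$. Let $b=F^{[r]}(D_t)$, so that $b\ge F(D_t)-rw$ by (1). If $a<b$, then the query for $P_{y,b}$ was answered no, and removing some set of at most $r$ users falsifies it. This removal cannot falsify $F\ge b$, so it leaves fewer than $c\rho$ records in $[y,b)$. Lemma IV.2 gives $b-a\le(1+6c)w$. In either case, the error is $O(cw\log T)$. □

### C. Maximum frequency

A small maximum frequency needs few updates. A large one has few candidate items.

**Theorem IV.4.** *For $\rho\ge3\rho_0$, we have $c^*(F_{\text{max-}f},\rho)=\tilde O(T^{1/3})$.*

*Proof.* Write $F=F_{\text{max-}f}$ and $c=\lceil T^{1/3}\rceil$. For each $w=1,2,4,\dots$ up to $2T$, run the following two procedures, each with budget $\Theta(\varepsilon/\log T)$.

1. Keep $y$, initially 0. At each time, repeatedly ask $\mathrm{dep}(D_t,F\ge y+cw)$ and increase $y$ by $cw$ on a yes, until a no is received. Use SVT with $m=4c$, and keep the last $y$ if it halts.
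2. Let $\bar f_x=\sum_u\min\{f_{u,x},w\}$. At each time, ask $\bar f_x/w-c^2$ for every unmarked item, and mark the item on a yes. Use SVT with $m=c+1$. For each marked item, replay the past and release $\bar f_x$ from then on by Lemma II.2.

In the second procedure, half the budget goes to SVT and the rest is divided among $c+1$ counters. Marking does not depend on the counters, so privacy follows by basic composition. The increments of $\bar f_x$ have sensitivity at most $2w$, so each counter has error $\tilde O(cw)$. A marked item has more than $c^2$ copies. At most $c$ items are therefore marked, and this SVT never halts.

Both procedures give underestimates of $F$. Their slacks are at most some $r=O(c\log^2T)$, and $r<\min\{\rho,3c^2\}$ for large $T$. We output the largest estimate, including that of Lemma III.1.

As before, we may assume $\mathrm{DS}^{(\rho-1)}(D_t)\ge1$, and consider the smallest $w$ that is at least this value. If $F(D_t)<4c^2w$, the first procedure has not halted. Its last no gives $y>F^{[r]}(D_t)-cw\ge F(D_t)-(r+c)w$.

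Suppose instead that $F(D_t)\ge4c^2w$, and let $x$ be a most frequent item. At most $T/(3c^2w)\le c/(3w)$ other items have frequency at least $F(D_t)-w$. Delete $w+1$ copies of each. This affects at most $c\le\rho-1$ users, and leaves $x$ ahead by at least $w+1$. No user can then own $w+1$ copies of $x$, as deleting them would decrease $F$ by $w+1$.

It follows that $\bar f_x=F(D_t)>(c^2+r)w$. Thus $x$ is marked, and its counter is within $\tilde O(cw)$ of $F(D_t)$. □

## V. The Difficulty beyond Stable Functions

Our hard streams have $n$ *target* users and $m=20n$ rounds. Round $j$ encodes a bit $b_j$. It reserves some steps for the targets, and these steps hold dummies if $b_j=0$. All other records are *background* records, each owned by a new user. Streams are padded with dummies to length $T$.

The next lemma is a packing argument [16], in a form that needs accuracy only at one time at a time.

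**Lemma V.1.** *Let $F$ be monotone. Suppose there are streams $D^b$ for $b\in\{0,1\}^m$, times $t_j$, and thresholds $\theta_j$ such that, for all $b$ and $j$:*

*(i) removing the $n$ targets turns $D^b$ into a stream $D^\circ$ that does not depend on $b$;*

*(ii) $F(D^b_{t_j})\ge\theta_j+n/4$ if $b_j=1$, and $F(D^b_{t_j})\le\theta_j-n/4$ if $b_j=0$;*

*(iii) $\mathrm{DS}^{(2\rho)}(D^b_{t_j})\le2$.*

*Then $c^*(F,\rho)\ge\varepsilon n/16$.*

*Proof.* Suppose a mechanism has ratio less than $\varepsilon n/16$. By (iii) and Lemma II.1, its error on $D^b$ at time $t_j$ is less than $n/4$ with probability at least $2/3$. Let $s_j=1$ if its answer at that time exceeds $\theta_j$, and $s_j=-1$ otherwise. Put $Z_b=\sum_j(2b_j-1)s_j$.

On input $D^b$, condition (ii) gives $\mathsf E[Z_b]\ge m/3$. By Jensen's inequality, $\mathsf E[e^{Z_b/3}]\ge e^{m/9}$. By (i) and group privacy [11], on input $D^\circ$ we have $\mathsf E[e^{Z_b/3}]\ge e^{m/9-\varepsilon n}$ for every $b$.

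For any fixed output, however, the average of $e^{Z_b/3}$ over $b$ is $\cosh(1/3)^m\le e^{m/18}$. Hence $m\le18\varepsilon n$, a contradiction. □

Below, if the constraints admit no integer $n\ge1$, the claimed bound is a constant and follows from $c^*\ge1$.

### A. Distinct count and fractional moments

Call $g:\{0,1,2,\dots\}\to\mathbb R$ *admissible* if it is concave and non-decreasing, with $g(0)=0$ and $g(1)=1$. Write $F_g=\sum_xg(f_x)$ and $\gamma(a)=g(a+1)-g(a)$.

**Lemma V.2** (Dilution)**.** *Let $g$ be admissible, and let positive integers $n,a$ satisfy*
$$a\ge2\rho+1,\qquad\gamma(a)\le\frac1{40n},\qquad60n^2a\le T.$$
*Then $c^*(F_g,\rho)\ge\varepsilon n/16$.*

*Proof.* Round $j$ uses $n$ new items $x_{j,1},\dots,x_{j,n}$. Its first $n$ steps are reserved: if $b_j=1$, target $i$ inserts $x_{j,i}$. Let $t_j$ be the last of these steps. The round continues with $2a$ background copies of each of its items. The length is $mn(2a+1)\le60n^2a\le T$, and (i) holds.

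At time $t_j$, every item of an earlier round has frequency $2a$ or $2a+1$. Therefore
$$F_g(D^b_{t_j})=(j-1)n\,g(2a)+b_jn+e,\qquad 0\le e\le mn\gamma(2a)\le n/2.$$
This gives (ii) with $\theta_j=(j-1)n\,g(2a)+3n/4$.

After deleting records of any $2\rho+1$ users, each earlier item still has at least $a$ copies. A target holds one copy each of at most $m$ earlier items, and at most one current item. Deleting its records from a member of $N_{2\rho}(D^b_{t_j})$ thus changes $F_g$ by at most $1+m\gamma(a)\le2$. A background user changes it by at most 1. This proves (iii). □

**Theorem V.3.** *For every $\rho\ge1$ and fixed $0<p<1$,*
$$c^*(F_0,\rho)=\Omega\big(\sqrt{T/\rho}\big),\qquad c^*(F_p,\rho)=\Omega\big(\min\{T^{(1-p)/(3-2p)},\sqrt{T/\rho}\}\big).$$

*Proof.* For $F_0$, we have $\gamma(a)=0$ for all $a\ge1$. Take $a=2\rho+1$ and $n=\lfloor\sqrt{T/(60a)}\rfloor$.

For $F_p$, we have $\gamma(a)\le a^{-q}$, where $q=1-p$. Take $a=\max\{2\rho+1,\lceil(40n)^{1/q}\rceil\}$. The condition $60n^2a\le T$ then allows $n=\Omega(\min\{\sqrt{T/\rho},T^{q/(1+2q)}\})$. □

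**Remark.** The bound for $F_p$ matches Theorem IV.1 when $\rho\le T^{1/(3-2p)}$. We do not claim that it is tight at larger radii. It does show that a polylogarithmic ratio requires $\rho\ge T/\mathrm{polylog}\,T$.

### B. k-selection

**Theorem V.4.** *For every $\rho\ge1$ and $k\le T/2$,*
$$c^*(F_{k\text{-sel}},\rho)=\Omega\big(1+\min\{k/\rho,\sqrt{T/\rho}\}\big).$$

*Proof.* Write $F=F_{k\text{-sel}}$ and $a=2\rho+1$. Take the largest $n$ with $2a(n+1)\le k$ and $320an^2\le T$. The stream opens with $k-2a(n+1)$ background copies of the largest item $R$.

Let $v_j=j(n+2)$. Round $j$ inserts $2a$ background copies of each of $v_j,\dots,v_j+n+1$. Then, if $b_j=1$, every target inserts $2a$ copies of $v_j+n+1$. Let $t_j$ be the end of the round. All these items are smaller than $R$, the length is at most $k+160an^2\le T$, and (i) holds.

Counting from the top gives $F(D^b_{t_j})=v_j+1+b_jn$, which proves (ii).

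For (iii), let $A\in N_{2\rho}(D^b_{t_j})$ and $A'\in N_1(A)$. At most $a$ background records are missing from $A'$. It therefore has at least $a$ copies of each item of round $j$, and at least $k$ records with items at least $v_j$. Thus
$$v_j\le F(A')\le F(A)\le v_j+n+1.$$
Let $y=F(A)$. If $y\le v_j+2$, we are done. Otherwise, $A'$ has at least $k-2a$ records with items at least $y$, because no user owns more than $2a$ such records. It also has at least $2a$ records with items $y-1$ or $y-2$. Hence $F(A')\ge y-2$. □

### C. Maximum frequency

For completeness, we adapt the MaxSum construction of [19] to streams with one item per step.

**Theorem V.5.** *For every $\rho\ge1$, we have $c^*(F_{\text{max-}f},\rho)=\Omega(T^{1/3})$.*

*Proof.* Round $j$ inserts $jn$ background copies of item $j$. Then, if $b_j=1$, each target inserts one more. At the end of the round, the maximum frequency is $(j+b_j)n$. No user holds two copies of an item, so the downward sensitivity is at most 1 at every distance. The length is at most $2m^2n=800n^3$. Apply Lemma V.1 with $n=\lfloor(T/800)^{1/3}\rfloor$. □

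## VI. Concave Frequency Statistics

We can now say to which admissible statistics the guarantee of [8] for count extends. They are those in which the value of one more copy decays at most polylogarithmically.

**Theorem VI.1.** *Fix an admissible $g$. If there is a constant $j$ with $\gamma(a)\ge\log^{-j}a$ for all large $a$, then $c^*(F_g,1)=\tilde O(1)$. Otherwise, for every fixed $\delta\in(0,1)$, the ratio $c^*(F_g,\lfloor T^{1-\delta}\rfloor)$ is not bounded by any polylogarithmic function of $T$.*

*Proof.* In the first case, we use the truncation of [8]. For each $w=1,2,4,\dots$ up to $2T$, keep the first $w$ records of each user, and let $G_t$ be $F_g$ of the kept records. The kept streams of two neighbors differ in at most $2w$ records.

Deleting one record changes the increments at that copy and the later copies of its item from $\gamma(a),\gamma(a+1),\dots$ to $0,\gamma(a),\dots$, for some $a$. By concavity, this is an $\ell_1$ change of at most 2. Lemma II.2 therefore applies with $\Delta=4w$.

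Let $\kappa$ be the largest number of records owned by one user in $D_t$. The largest of the estimates and 0 has error $\tilde O(\kappa)$. Since $\mathrm{DS}(D_t)\ge\kappa\gamma(T)$, the ratio is $\tilde O(1)$.

In the second case, for every $j\ge1$ there are infinitely many $a$ with $\gamma(a)<\log^{-j}a$. Take $n=\lfloor(\log^ja)/40\rfloor$ and $T=60n^2a$. For large $a$, we have $a\ge2T^{1-\delta}+1$. Lemma V.2 then gives a ratio of $\Omega(\log^jT)$. □

## Appendix A: Proofs

### A. Proof of Lemma II.1

Let $A\in N_{\rho-1}(D)$ and $A'\in N_1(A)$. Both lie in $N_\rho(D)$. Suppose a mechanism has error at most $\xi<(F(A)-F(A'))/2$ with probability at least $2/3$ on each. The two sets of accurate answers are disjoint, so privacy gives $2/3\le e^\varepsilon/3$. This contradicts $\varepsilon<\ln2$, and proves the first inequality.

For the second, let $w=\mathrm{DS}^{(2\rho)}(D)$ and take any $A,A'\in N_\rho(D)$. They differ in the records of $j\le d(A,A')$ users. Each can be reduced to $A\cap A'$ in at most $j$ single-user steps, all within $N_{2\rho}(D)$. Hence both $F(A)$ and $F(A')$ lie in $[F(A\cap A'),F(A\cap A')+jw]$, and $|F(A)-F(A')|\le w\,d(A,A')$.

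It follows that
$$\hat F(X)=\min_{A\in N_\rho(D)}\{F(A)+w\,d(A,X)\}$$
agrees with $F$ on $N_\rho(D)$ and has global sensitivity at most $w$. Releasing $\hat F+\mathrm{Lap}(w/\varepsilon)$ is $\varepsilon$-DP. On $N_\rho(D)$, its error exceeds $2w/\varepsilon$ with probability at most $e^{-2}<1/3$. □

### B. Proof of Lemma III.2

The functions $\phi$ and $\psi$ are continuously differentiable and non-increasing, with values in $(0,1]$. All masses and loads therefore stay in $[0,T]$. Direct computation gives

$$z|\psi'(z)|\le q\,\psi(z),\qquad\ell|\phi'(\ell)|\le\phi(\ell),\qquad\int_0^T\phi\le\Phi:=B(1+4\ln T).\tag{3}$$

**Interpolation.** Let $D'$ be obtained from $D$ by deleting some records of a user $v$. Let $\chi(\tau)$ indicate that the record active at moment $\tau$ is one of them. For $s\in[0,1]$, run (2) on $D$ with both right-hand sides multiplied by a speed $\lambda(\tau)$, which is $s$ where $\chi=1$ and 1 elsewhere. The cases $s=1$ and $s=0$ are the processes on $D$ and $D'$.

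The right-hand sides are continuously differentiable in the state and in $s$. Applying smooth dependence on parameters [6] on each unit interval shows that the state is continuously differentiable in $s$, with bounded derivative.

Fix $s>0$ and write $\partial=s\,\frac{\partial}{\partial s}$, so that $\partial\lambda=\chi\lambda$. We consider only moments with an active record. At such a moment, $z$ and $\ell$ denote the mass of its item and the load of its user. We write $\psi,\psi',\phi,\phi'$ for the corresponding function values.

Let $I(\tau)$ be the set of earlier moments with the same item as $\tau$, and $U(\tau)$ the set of those with the same user. Then
$$z(\tau)=\int_{I(\tau)}\lambda\phi,\qquad\ell(\tau)=\int_{U(\tau)}\lambda\psi.\tag{4}$$
Define the relative changes $\zeta=(\partial\psi)/\psi$ and $\xi=(\partial\phi)/\phi$, which are bounded functions of $\tau$. Define two linear operators by
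$$(\mathsf If)(\tau)=\frac{|\psi'|}{\psi}(\tau)\int_{I(\tau)}f\lambda\phi,\qquad(\mathsf Uf)(\tau)=\frac{|\phi'|}{\phi}(\tau)\int_{U(\tau)}f\lambda\psi.$$
Differentiating (4) yields
$$\zeta=-\mathsf I(\chi+\xi),\qquad\xi=-\mathsf U(\chi+\zeta).\tag{5}$$

**Two norm bounds.** By (3) and (4),
$$\|\mathsf If\|_\infty\le q\|f\|_\infty,\qquad\|\mathsf Uf\|_\infty\le\|f\|_\infty.\tag{6}$$
Let $\|f\|_1=\int|f|\,\lambda\phi\psi\,d\tau$, so that $\|f\|_1\le T\|f\|_\infty$. Exchanging the order of integration gives
$$\|\mathsf If\|_1\le\int\big(|f|\lambda\phi\big)(\tau')\left(\int_{\{\tau:\,\tau'\in I(\tau)\}}\big(|\psi'|\lambda\phi\big)(\tau)\,d\tau\right)d\tau'.$$
The mass of the active item grows at rate $\lambda\phi$. The inner integral is thus the total decrease of that item's $\psi$ after moment $\tau'$, which is at most its value at $\tau'$. The same argument applies to $\mathsf U$, because the load grows at rate $\lambda\psi$. Therefore
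$$\|\mathsf If\|_1\le\|f\|_1,\qquad\|\mathsf Uf\|_1\le\|f\|_1.\tag{7}$$

**Summing the rounds.** The function $\chi$ is supported on moments of the single user $v$. Hence $\|\chi\|_1\le\int\phi(\ell_v)\,d\ell_v\le\Phi$. Also, $\|\chi\|_1\le sT$. By (5) and (6), the series
$$\zeta=\sum_{j\ge0}(\mathsf{IU})^j(\mathsf{IU}\chi-\mathsf I\chi)$$
converges uniformly. Put $\eta_j(s)=\min\{\Phi,\,sT,\,q^jT\}$. By (6) and (7), the $j$-th term has $\|\cdot\|_1$-norm at most $2\eta_j(s)$. Moreover, $\|\chi\|_1\le\eta_0(s)$ and $\|\xi\|_1\le\|\chi\|_1+\|\zeta\|_1$. Thus
$$\|\chi\|_1+\|\xi\|_1+\|\zeta\|_1\le6\sum_{j\ge0}\eta_j(s).\tag{8}$$

**The output.** In continuous time, $\dot G=\lambda\phi\,h'(z)$. Using the assumptions on $h$ and the identity $\psi'\partial z=\psi\zeta$, we get
$$|\partial\dot G|=\lambda\phi\,\big|h'(z)(\chi+\xi)+h''(z)\,\partial z\big|\le K\lambda\phi\psi\,\big(|\chi|+|\xi|+|\zeta|\big).$$
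Integrate over $\tau$, and then over $s$ with respect to $ds/s$. By (8), the increment vectors on $D$ and $D'$ are at $\ell_1$ distance at most
$$6K\sum_{j\ge0}\int_0^1\eta_j(s)\,\frac{ds}s.\tag{9}$$

Since $\Phi\ge1/T$, each integral is at most
$$\int_0^1\min\{\Phi,sT\}\,\frac{ds}s\le\Phi(1+2\ln T).$$
We use this bound for $j<J:=\lceil4\ln T/(1-q)\rceil$. For the remaining terms, we use $\eta_j(s)\le T\sqrt{sq^j}$. Their sum is at most
$$\frac{2Tq^{J/2}}{1-\sqrt q}\le\frac4{T(1-q)}\le\frac{4\Phi}{1-q}.$$
Hence (9) is $O(K\Phi\log^2T/(1-q))=O(KB\log^3T/(1-q))$. □
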